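# The Price of Dropping Labels in Quickest Anomaly Detection With Memoryless Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $n$ independent sensors changes its distribution from a known $P$ to a known $Q$ at an unknown time. At each step, every sensor maps its reading to one of $M$ letters, without memory or feedback, and the fusion center receives the letters without labels. We minimize the detection delay over both the stopping rule and the quantizers. As the mean time to false alarm $\gamma$ grows, the optimal delay is $n\log\gamma/\mathcal C_n(M)$ to first order. We determine $\lim_n\mathcal C_n(M)$ up to absolute constants, for every $M$ and every pair with finite Kullback–Leibler divergence. This limit is of order $M$ exactly when the likelihood ratio has a finite third moment under $P$. In that case, coming within a constant factor of the labeled delay takes $\log_2n-O(1)$ bits per message. For heavier tails the limit can be of order $M^2$, or infinite. The converse rests on inequalities for arbitrary independent messages. One states that a histogram carries total $\chi^2$-information at most $M(M-1)$ about the individual messages, and this constant is sharp. For time-invariant quantizers, fixed $M$ and finite $\chi^2$-divergence, we also find the exact leading constant as $n\to\infty$, for static and for moving anomalies.

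## I. Introduction

Identifying the sender of a message in a network of $n$ sensors costs $\log_2n$ bits, which may be far more than the quantized reading itself. This overhead is a main reason to study inference from unlabeled samples [1]–[4]. Sun and Zou [1] considered the quickest detection of an anomaly that affects a single sensor in such a network. For given sensor distributions, they constructed asymptotically optimal stopping rules and expressed the delay through a divergence between two mixtures over all labelings.

That expression does not show what dropping the labels costs, or whether it saves any communication. Sensors that use the alphabet in different ways identify themselves in part. A well-designed heterogeneous network might therefore behave like a labeled one while sending much shorter messages. This paper determines how far such designs can go when the quantizers are memoryless and receive no feedback.

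### A. Contributions and Major Challenges

The sensors have independent readings with common laws $P$ and $Q$, and $L=dQ/dP$. All delays are taken to first order as $\gamma\to\infty$, before any limit in $n$.

The first part concerns a static anomaly, with quantizers that may be randomized and may vary across sensors and time. For large networks, we determine the optimal delay up to absolute constants, as an explicit functional of $M$ and the law of $L$ (Theorem 5). There are two regimes.

- If $L$ has a finite third moment under $P$, the delay is of order $\max\{1,n/M\}\log\gamma$ for all $n$ and $M$. Up to constants depending on $(P,Q)$, each bit saved below $\log_2n$ doubles the delay.
- Otherwise, large networks do better by a factor that is unbounded in $M$. The design assigns each sensor an interval of the alphabet, and the fusion center reads off a union of intervals.

The second part concerns time-invariant quantizers, which give exactly the model of [1]. For fixed $M$ and $\chi^2(Q\|P)<\infty$, we find the exact constant as $n\to\infty$. Against a static anomaly, it is optimal to quantize each reading to one bit and use the rest of the alphabet for identity (Theorem 6). Against a dynamic anomaly, it is optimal to use the whole alphabet for the reading (Theorem 7).

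The major challenge is the converse. All $n$ message distributions may differ, and their supports and probabilities are arbitrary. The histogram then need not be approximately Gaussian, and its likelihood is a permanent. We use instead a monotonicity property of the posterior, together with a counting identity that plays the role of Foster's theorem for electrical networks [5]. The resulting inequalities (Theorem 2) assume only independence.

### B. Related Work

Chen and Wang [2] found the error exponent for anonymous heterogeneous detection when all sensors depend on the hypothesis. They also raised the design of local decision functions and the use of partial labels. See [3] for another treatment of unlabeled testing and [4] for the sequential problem. Sensors with memory can run their own CuSum tests and report one bit [6], [7], and our converse does not apply to them.

When the hypothesis affects every sensor, identical quantizers are asymptotically optimal [8]. Binary quantizers are optimal under a total rate constraint if one bit retains half of the Chernoff information [9]. For one static anomalous sensor, Theorem 6 needs no comparable condition. Tail-dependent bounds on the information in a quantized sample appear in [10].

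The closest bounds for a change in one coordinate of a shuffled sample are the following.

- Han and Niles-Weed [11] bound the squared total variation distance by $O(1/n)$, with a constant depending on the $\chi^2$-diameter of the family.
- Shvets [12] identifies the leading constant of the divergence for two fixed distributions of full support. Step 2 of Appendix E proves the corresponding upper bound for several distributions with arbitrary supports.
- Growing alphabets are treated in [13] for a homogeneous background, and heterogeneous backgrounds are left open there.

None of these bounds is uniform over heterogeneous networks, as quantizer design requires.

Lemma 1 is a form of the known stochastic covering property of strongly Rayleigh measures [14], [15], and we include a short proof. Appendix A adapts the change-of-measure argument of Lai [16].

## II. Problem Formulation

Let $0<D(Q\|P)<\infty$, $h=L-1$ and $M\ge2$. We write $Pf=\int f\,dP$, and $\lesssim$ hides an absolute constant. The readings $Y_i[t]$ are independent over sensors $i\le n$ and times $t\ge1$. They have law $P$, except that one unknown sensor has law $Q$ from an unknown time $\nu$ onward.

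A *quantizer* is a Markov kernel from readings to $[M]=\{1,\dots,M\}$, applied with fresh private randomness. A *network* is a choice of one quantizer for each sensor. A *schedule* is a deterministic sequence of networks, known to the fusion center. The messages of each step arrive in an unknown order, and $\Omega$ denotes the sequence of these permutations. Following [1], [17], for a stopping time $\tau$ put

$$\mathrm{WADD}(\tau)=\sup_{\nu,i,\Omega}\operatorname{ess\,sup}\mathbb E^{i,\nu}_\Omega[(\tau-\nu)^+\mid\mathcal F_{\nu-1}],\qquad \mathrm{WARL}(\tau)=\inf_\Omega\mathbb E^\infty_\Omega\tau,$$

where $i$ is the affected sensor and $\mathcal F_t$ is generated by the received data. We minimize the WADD over schedules and stopping times with $\mathrm{WARL}\ge\gamma$.

For one use of a network, $\mathbb P$ and $\mathbb E$ refer to the pre-change law. Let $X_i$ be the message of sensor $i$. Its law is $p_i=(p_{ix})_x$ normally and $q_i$ under the anomaly. Let $N=\sum_ie_{X_i}$ be the histogram, where $e_x$ is a unit vector. If sensor $i$ is affected, the likelihood ratio of $N$ is $1+u_i$, where $u_i=\mathbb E[h(Y_i)\mid N]$. The corresponding divergence is

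$$I_i=\mathbb E\phi(u_i),\qquad\phi(u)=(1+u)\log(1+u)-u.$$

This is the information number of [1], because $N$ is sufficient for the uniform mixtures over labelings. Define

$$\mathcal C_n(M)=\sup_{\text{networks}}\sum_{i=1}^nI_i,\qquad\mathcal C(M)=\lim_{n\to\infty}\mathcal C_n(M).$$

Adding a sensor with a constant message changes nothing, so $\mathcal C_n(M)$ is nondecreasing in $n$ and the limit exists in $(0,\infty]$.

## III. Static Anomaly

We first reduce the sequential problem to the evaluation of $\mathcal C_n(M)$.

**Theorem 1.** *For fixed $n$ and $M$, as $\gamma\to\infty$, the infimum of the WADD over schedules and stopping times with $\mathrm{WARL}\ge\gamma$ is*
$$\frac{n\log\gamma}{\mathcal C_n(M)}\,(1+o(1)).$$

Appendix A contains the proof. The delay is achieved by rotating the quantizers of a nearly optimal network among the sensors.

### A. Universal Lower Bound on WADD

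By Theorem 1, a lower bound on the delay is an upper bound on $\sum_iI_i$. For $p_{ix}>0$, define

$$k_i(x,N)=\frac{\mathbb P(X_i=x\mid N)}{p_{ix}},\qquad K_i=k_i(X_i,N),\qquad W(T)=\sum_i\mathbb P(K_i>T).$$

Thus $K_i$ is the factor by which the histogram raises the probability of the message that sensor $i$ actually sent. The $\chi^2$-information between $X_i$ and $N$ is

$$\mathbb EK_i-1=\sum_xp_{ix}\,\mathbb E\big(k_i(x,N)-1\big)^2.\tag{1}$$

**Theorem 2.** *For any $n$ and any independent $X_1,\dots,X_n$ with values in $[M]$,*

$$\sum_i(\mathbb EK_i-1)\le M(M-1),\tag{2}$$

$$\sum_i\big(\mathbb E\min\{K_i,3\}-1\big)\le3(M-1),\tag{3}$$

$$\int_3^\infty W(T)^2\,dT\le14M^2.\tag{4}$$

*The constant in (2) is best possible for every $M$.*

The three inequalities are proved in Appendix B. We explain here what (2) says about detection and why it is sharp.

Suppose that $\xi$ is centered and $(\xi,X_i)$ is independent of the other messages. Then $\mathbb E[\xi\mid N]=\sum_x\mathbb E[\xi;X_i=x](k_i(x,N)-1)$, and Cauchy–Schwarz gives

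$$\mathbb E\big(\mathbb E[\xi\mid N]\big)^2\le\mathbb E\xi^2\,(\mathbb EK_i-1).\tag{5}$$

Since $\phi(u)\le u^2$, every network of [1] on $M$ letters with $0<\chi^2(q_i\|p_i)<\infty$ satisfies

$$\sum_i\frac{I_i}{\chi^2(q_i\|p_i)}\le M(M-1).\tag{6}$$

For sharpness, take one sensor for each ordered pair $x\ne y$. It sends $y$ with probability $\epsilon$ and $x$ otherwise. As $\epsilon\to0$, a deficit at $x$ and a surplus at $y$ identify this sensor with posterior probability tending to one. Hence $\mathbb EK_i-1\ge1-o(1)$. If the anomaly turns $\epsilon$ into zero, then $I_i\ge(1-o(1))\epsilon$ and $\chi^2(q_i\|p_i)\sim\epsilon$. So (6) is sharp as well.

This example needs rare events, and (3) and (4) limit how much of the gain survives for a given pair $(P,Q)$. Put

$$\omega=\frac{(L-1)^2}{L+1},\qquad\rho(t)=(P+Q)(\omega\ge t),\qquad g(s)=\sup\{t\ge0:\rho(t)\ge s\}$$

for $0<s\le2$. Thus $g$ is the decreasing rearrangement of $\omega$ under $P+Q$. Define

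$$\Phi(M)=M\Big(\int_{M^{-2}}^2g(s)^2\,ds\Big)^{1/2}+M^2\sup_{0<s\le M^{-2}}s\,g(s).\tag{7}$$

**Theorem 3.** *For every $n$, $\mathcal C_n(M)\lesssim\Phi(M)$.*

The proof is in Appendix C. It also applies when the sensors have different pairs $(P_i,Q_i)$, provided that $g$ is a nonincreasing upper bound for all their rearrangements.

### B. Interval Quantizers

Arrange the letters on a line. For each length $1\le d\le M/2$, choose an alarm event $E_d$ and an integer $r_d$. Assign $r_d$ sensors to every pair $x<y$ with $y-x=d$. Such a sensor sends $y$ if its reading lies in $E_d$, and is then called *active*. Otherwise it sends $x$.

Let $N^0$ be the histogram when no sensor is active. Then $\sum_{x\le z}(N^0_x-N_x)$ counts the active intervals that cover the gap between $z$ and $z+1$. The fusion center therefore sees the union of the active intervals. If each gap is covered with small probability, an active interval is usually a whole component of this union, so both its endpoints are visible. The same condition produces cut points in one-dimensional long-range percolation [18]. Longer intervals cause more interference, so we reserve them for more informative alarms.

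**Theorem 4.** *Interval quantizers give $\mathcal C(M)\gtrsim\Phi(M)$.*

Appendix D specifies $E_d$ and $r_d$ and gives the proof. The main result follows.

**Theorem 5.** *There are absolute constants $c,c'>0$ such that, for every $M\ge2$ and every pair with $0<D(Q\|P)<\infty$,*
$$c\,\Phi(M)\le\mathcal C(M)\le c'\,\Phi(M),$$
*where infinite values are allowed. Moreover:*

1) *If $PL^3<\infty$, then $n/\mathcal C_n(M)\asymp\max\{1,n/M\}$ for all $n$ and $M$, with constants depending only on $(P,Q)$.*
2) *If $PL^3=\infty$, then $\mathcal C(M)/M\to\infty$ as $M\to\infty$.*

*Proof.* The two-sided bound is Theorems 3 and 4. Next, $\|g\|_2^2=P[(L-1)^4/(L+1)]$ is finite exactly when $PL^3$ is. This gives 2).

In case 1), $sg(s)\le\sqrt s\,\|g\|_2$ gives $\Phi(M)\le2M\|g\|_2$, and data processing gives $\mathcal C_n(M)\le nD(Q\|P)$. Conversely, let $\min\{n,M-1\}$ sensors use a fixed informative binary quantizer, with private alarm letters and a common idle letter. Keep the other sensors idle. Then $\sum_iI_i$ is a constant multiple of $\min\{n,M-1\}$. ∎

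With labels, the coefficient of $\log\gamma$ is bounded in $n$. In case 1), a bounded coefficient without labels requires $\log_2M\ge\log_2n-O(1)$, which is the cost of sending the labels.

### C. Time-Invariant Quantizers

If one network is used at all times, the optimal delay is $\log\gamma/I^*+O(1)$, where $I^*=\min_iI_i$ [1, Theorems 1 and 2]. Let $\eta_M$ be the supremum of $\chi^2(q\|p)$ over the output laws of a single $M$-ary quantizer. In particular, $\eta_2$ refers to one-bit quantizers.

**Theorem 6.** *If $M$ is fixed and $\chi^2(Q\|P)<\infty$, then*
$$\lim_{n\to\infty}n\sup_{\text{networks}}I^*=\frac{(M-1)\eta_2}{2}.$$
*This value is approached by $M-1$ groups of nearly equal size that use the same binary quantizer, with one alarm letter per group and a common idle letter.*

The proof is in Appendix E. The best time-invariant network thus has delay asymptotic to $2n\log\gamma/((M-1)\eta_2)$. The converse allows all quantizers to differ and to depend on $n$.

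## IV. Dynamic Anomaly

Now let the affected sensor change arbitrarily with time, and include its trajectory in the supremum that defines the WADD. For a fixed network, the optimal delay is $(1+o(1))\log\gamma/I_{\beta^*}$ [1, Theorems 4 and 5]. Here $I_{\beta^*}$ is the minimum of $\mathbb E\phi(\sum_i\beta_iu_i)$ over probability vectors $\beta$.

**Theorem 7.** *If $M$ is fixed and $\chi^2(Q\|P)<\infty$, then*
$$\lim_{n\to\infty}n\sup_{\text{networks}}I_{\beta^*}=\frac{\eta_M}{2}.$$
*Identical quantizers approach this value. The limit is unchanged if $I_{\beta^*}$ is computed from labeled messages.*

The short proof in Appendix F uses a uniform mixture over sensors, as in [19]. After the quantizers are optimized, mobility therefore multiplies the delay of large time-invariant networks by $(M-1)\eta_2/\eta_M$.

## V. Examples

A Gaussian mean shift and any of the binomial pairs used in [1] have $PL^3<\infty$. Their optimal delay is of order $\max\{1,n/M\}\log\gamma$.

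Now let the readings be exponential, as in energy detection, with a mean that changes from $1$ to $\mu>1$. Then $P(L>t)=(\mu t)^{-\mu/(\mu-1)}$ for $t\ge1$, so $g(s)\asymp s^{1-\mu}$ near zero. Theorem 5 gives the following orders, with constants depending on $\mu$.

| Post-change mean | $\mathcal C(M)$ |
|---|---|
| $1<\mu<3/2$ | $M$ |
| $\mu=3/2$ | $M\sqrt{\log M}$ |
| $3/2<\mu\le2$ | $M^{2\mu-2}$ |
| $\mu>2$ | $\infty$, so the delay coefficient is $o(n)$ |

For comparison, suppose each group of sensors has its own part of the alphabet and a common quantizer. Each group then contributes at most $\chi^2(Q\|P)$ to $\sum_iI_i$, and this divergence is finite for $\mu<2$. For $3/2\le\mu<2$, interval quantizers beat all such group-label schemes in large networks by a factor that is unbounded in $M$.

## VI. Conclusion

For memoryless quantizers without feedback, (7) determines the optimal delay of a large unlabeled network up to absolute constants. The third moment of the likelihood ratio decides whether the information $\mathcal C(M)$ grows faster than linearly in the alphabet size. Two questions remain open here. We have not found the exact value of $\mathcal C(M)$. When $PL^3=\infty$, our converse holds for every $n$, but the matching construction needs $n$ large in terms of $M$, $P$ and $Q$.

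## Appendix A: Proof of Theorem 1

**Lower bound.** Fix a schedule, a stopping time with $\mathrm{WARL}\ge\gamma$, and $0<\epsilon<1/2$. Draw the permutations independently and uniformly, and mark the resulting laws with a tilde. Averaging over $\Omega$ gives

$$\tilde{\mathbb E}^\infty\tau\ge\gamma,\qquad\tilde{\mathbb E}^{i,\nu}[\tau-\nu\mid\tau\ge\nu]\le\mathrm{WADD}(\tau).$$

Let $r=\lfloor(1-2\epsilon)n\log\gamma/\mathcal C_n(M)\rfloor$, with $\gamma$ large. Some $\nu$ satisfies $\tilde{\mathbb P}^\infty(\tau\ge\nu)>0$ and $\tilde{\mathbb P}^\infty(\tau<\nu+r\mid\tau\ge\nu)\le r/\gamma$. Otherwise we would have $\tilde{\mathbb E}^\infty\tau<r\sum_{j\ge0}(1-r/\gamma)^j=\gamma$.

Choose a sensor $i$ whose information numbers over the steps $\nu,\dots,\nu+r-1$ sum to at most $r\mathcal C_n(M)/n$. Let $\Lambda$ be its log-likelihood ratio over these steps. A change of measure gives

$$\tilde{\mathbb P}^{i,\nu}(\tau<\nu+r\mid\tau\ge\nu)\le r\gamma^{-\epsilon}+\tilde{\mathbb P}^{i,\nu}\big(\Lambda>(1-\epsilon)\log\gamma\big).$$

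The mean of $\Lambda$ is at most $(1-2\epsilon)\log\gamma$. Its summands $Z$ are independent. They are also uniformly integrable over all networks, because for $z>0$

$$\tilde{\mathbb P}^{i,\nu}(Z<-z)\le e^{-z},\qquad\tilde{\mathbb E}^{i,\nu}(Z-z)^+\le P[L(\log L-z)^+],$$

the second bound by Jensen's inequality. The weak law of large numbers now gives $\mathrm{WADD}(\tau)\ge(1-o(1))r$, uniformly over schedules. Let $\epsilon\to0$.

**Upper bound.** Take a network with $\sum_jI_j$ close to $\mathcal C_n(M)$, and shift its quantizers cyclically among the sensors at each step. A frame of $n$ histograms then has divergence $\sum_jI_j$, whichever sensor is affected. As in [1], run one CuSum test per sensor, here on frames, and stop when one of them reaches $\log(n\gamma)$.

Before the change, the sum of the $n$ Shiryaev–Roberts statistics, minus $n$ times the number of frames, is a martingale. At the stopping time this sum is at least $n\gamma$. Optional stopping gives $\mathrm{WARL}\ge\gamma$. Wald's identity, applied from the first full frame after the change, bounds the delay by $n\log\gamma/\sum_jI_j+O(1)$. ∎

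## Appendix B: Proof of Theorem 2

We may assume that every $p_{ix}$ is positive. Indeed, mix each $p_i$ with a vanishing multiple of the uniform law. Then $K_i$ converges on every outcome of positive limiting probability, and (2)–(4) pass to the limit by Fatou's lemma. Below, $m$ ranges over histograms of total $n-1$.

**Lemma 1.** *Let $x\ne y$, let $A$ be a set of sensors, and put $Z=\#\{i\in A:X_i=x\}$. There is a coupling of $Z'\sim(Z\mid N=m+e_y)$ and $Z''\sim(Z\mid N=m+e_x)$ with $Z''-1\le Z'\le Z''$.*

*Proof.* Let $\mathbb H$ be the open upper half-plane and $\partial_z=\sum_ip_{iz}\,\partial/\partial c_i$. Suppose that $f(c_1,\dots,c_n)$ is multi-affine, homogeneous of positive degree, and has no zero in $\mathbb H^n$. At a point of $\mathbb H^n$, each $f^{-1}\partial f/\partial c_i$ is either zero or of the form $1/(c_i-\zeta)$ with $\zeta\notin\mathbb H$. By Euler's identity they are not all zero. Hence $\operatorname{Im}(\partial_zf/f)<0$, and $\partial_zf$ has no zero in $\mathbb H^n$ either.

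By induction this applies to $f=\prod_{z\ne x}\partial_z^{m_z}(c_1\cdots c_n)$. Substitute $c_i=sp_{ix}$ for $i\in A$ and $c_i=p_{ix}$ otherwise. Then $f$ and $\partial_yf$ become positive multiples $F(s)$ and $G(s)$ of the generating functions of $Z''$ and $Z'$.

Approach this substitution from $\mathbb H^n$. By Hurwitz's theorem, $F$ has no zero in $\mathbb H$, and $\operatorname{Im}(G/F)\le0$ there. Since $F$ has nonnegative coefficients, its zeros $-r_j$ are real and nonpositive. So $Z''$ is a sum of independent Bernoulli variables. Also $\deg G=\min\{|A|,m_x\}\le\deg F$, and therefore

$$\frac{G(s)}{F(s)}=\alpha+\sum_j\frac{\beta_j}{s+r_j},\qquad\alpha,\beta_j\ge0.$$

Thus the law of $Z'$ is a mixture of laws obtained from $Z''$ by deleting at most one summand. ∎

Taking $A=\{i\}$ gives the monotonicity

$$k_i(x,m+e_x)\ge k_i(x,m+e_y).\tag{8}$$

**Step 1: proof of (2).** For each $m$, put $a_x=\mathbb P(N=m+e_x)$ and $b_i=\mathbb P(N-e_{X_i}=m)$. Define

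$$\pi_{ix}=\mathbb P(X_i=x\mid N=m+e_x)=\frac{p_{ix}b_i}{a_x},\qquad\mu_{ix}=\mathbb P(X_i=x\mid N=m+e_1).$$

By (8), $d_{ix}=\pi_{ix}-\mu_{ix}$ is nonnegative. Counting the messages equal to $x$ gives

$$\sum_id_{ix}=\mathbf 1\{x\ne1\}.\tag{9}$$

We also have $\sum_x\mu_{ix}=1$, $\sum_mb_i=1$ and $\sum_ma_x\le1$. For any function $\zeta$,

$$\mathbb E\zeta(K_i)=\sum_{m,x}b_ip_{ix}\,\zeta(b_i/a_x).$$

Since $b_i=\sum_za_z\pi_{iz}\le\sum_za_z$, identity (9) yields

$$\sum_i(\mathbb EK_i-1)=\sum_{m,i,x}b_id_{ix}\le(M-1)\sum_{m,z}a_z\le M(M-1).$$

**Step 2: proof of (3).** Let $v_i=\mathbb E\min\{K_i,3\}-1$ and $\theta_{ix}=\min\{1,3a_x/b_i\}$. Then $v_i=\sum_{m,x}b_i(\theta_{ix}\pi_{ix}-\mu_{ix})$. Put $R=\sum_{m,i,x}\mu_{ix}(b_i-3a_x)^+\ge0$. By (9) and $b_i\theta_{ix}\le3a_x$,

$$\sum_iv_i+R=\sum_{m,i,x}b_i\theta_{ix}d_{ix}\le3(M-1).\tag{10}$$

This proves (3). Writing $k=k_i(x,N)$ and using $\mathbb Ek=1$, we also have

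$$v_i=\sum_xp_{ix}\,\mathbb E\big[k\min\{k,3\}-2k+1\big]=\sum_xp_{ix}\,\mathbb E\big(k\mathbf 1\{k\le3\}-1\big)^2+\mathbb P(K_i>3).\tag{11}$$

In particular, $W(3)\le\sum_iv_i\le3M$.

**Step 3: proof of (4).** Let $Z_{x,T}=\#\{i:X_i=x,\ K_i>T\}$. Given $N=m+e_x$, apply Lemma 1 with $y=1$ and $A=\{i:b_i>Ta_x\}$. It bounds the conditional mean of $(Z_{x,T}-1)^+$ by $\sum_{i\in A}\mu_{ix}$. For $x=1$ this bound is trivial. Multiplying by $a_x$, summing and integrating gives

$$\sum_x\int_3^\infty\mathbb E(Z_{x,T}-1)^+\,dT\le R.\tag{12}$$

For a lower bound, fix $x$ and $T$. Generate each $X_i$ from a bit $B_i=\mathbf 1\{X_i=x\}$ and an independent letter $X_i'\ne x$ that is used when $B_i=0$. Given $X'$, the events $\{X_i=x,K_i>T\}$ are increasing in $B$, by (8). Let $f_i\le p_{ix}$ be their conditional probabilities. Decreasing events are positively correlated under a product measure [20], so

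$$\mathbb P(Z_{x,T}=0\mid X')\ge\prod_i(1-f_i)\ge e^{-\sum_if_i}-\tfrac12\sum_if_i^2.$$

Let $\psi(w)=w-1+e^{-w}$. Use $(Z-1)^+=Z-1+\mathbf 1\{Z=0\}$, and apply Jensen's inequality over $X'$ and over $x$. This gives

$$\sum_x\mathbb E(Z_{x,T}-1)^+\ge M\psi\big(W(T)/M\big)-\tfrac12\sum_i\mathbb E[p_{iX_i};K_i>T].$$

Since $p_{iX_i}K_i\le1$, the last sum has integral at most $W(3)$ over $T\ge3$. By (10)–(12), $\int_3^\infty\psi(W(T)/M)\,dT\le3$. Finally, $\psi(w)\ge2w^2/9$ on $[0,3]$, which proves (4). ∎

## Appendix C: Proof of Theorem 3

By lower semicontinuity of divergence, we may again assume that every $p_{ix}$ is positive. Append independent uniform variables to the reading. Each quantizer then becomes a deterministic map. There is also a function $S$ whose law under $P+Q$ is Lebesgue measure on $(0,2]$, with $\omega=g(S)$. Only $\omega\le g(S)$ will be used. Put

$$\kappa(s)=\sup_{s'\le s}s'g(s'),\qquad\Gamma(T)=\sup_sg(s)\log(1+sT),\qquad\delta(dy)=|h(y)|\,P(dy).$$

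**Step 1: elementary bounds.** We have $h^2\,dP=\omega\,d(P+Q)$. Moreover, $h^2\le3\omega$ when $|h|\le1$, and $h\le3\omega$ when $h>1$.

On $\{|h|>t\}$ we have $\omega\ge t^2/(2+t)$, so $(P+Q)(|h|>t,S\le s)\le(2+t)\kappa(s)/t^2$. For $t\ge1$, the density $dP/d(P+Q)$ is at most $1/(2+t)$ on this set. Hence $P(|h|>t,S\le s)\le3\kappa(s)/t^2$ for all $t>0$. Integrating in $t$ gives, for every event $E$,

$$\delta(E\cap\{S\le s\})^2\le12\,\kappa(s)\,P(E).\tag{13}$$

Use (13) when $|h(y)|\le1$, and $\delta(S\le s)\le s$ when $h(y)>1$. In both cases,

$$|h(y)|\;\delta\big(S\le S(y)\big)\le6\kappa(S(y)).\tag{14}$$

For each letter, split $q_{ix}-p_{ix}$ into its parts on $\{S>M^{-2}\}$ and $\{S\le M^{-2}\}$. Cauchy–Schwarz and (13) give

$$\chi^2(q_i\|p_i)\le2\int_{M^{-2}}^2g(s)\,ds+24M\kappa(M^{-2})\lesssim\Phi(M)/M.\tag{15}$$

**Step 2: one sensor.** Fix $i$, let $x(y)$ be its quantizer, and write $k_y=k_i(x(y),N)$. Given $N$, its reading has law $k_yP(dy)$. Since $Ph=0$, we have $|u_i|\le|U_0|+U_1+U_2$, where

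$$U_0=\int h(y)\big(k_y\mathbf 1\{k_y\le3\}-1\big)P(dy),$$

$$U_1=\int k_y\mathbf 1\{k_y>3,\ |h(y)|\le1,\ S(y)k_y>1\}\,\delta(dy),$$

and $U_2$ is the total mass of the random measure

$$\xi(dy)=k_y\mathbf 1\{k_y>3\}\,\mathbf 1\{h(y)>1\text{ or }S(y)k_y\le1\}\,\delta(dy).$$

The convex function $\Psi(z)=z\log(1+z)$ satisfies $\Psi(z)\le z^2$, $\Psi(3z)\le9\Psi(z)$ and $\phi(u)\le2\Psi(|u|)$. Therefore

$$I_i\lesssim\mathbb EU_0^2+\mathbb EU_1^2+\mathbb E\Psi(U_2).$$

Cauchy–Schwarz, (11) and (15) give $\mathbb EU_0^2\lesssim v_i\Phi(M)/M$. Put $H_i=\mathbb E[\Gamma(K_i);K_i>3]$. In expectations, $h$ and $S$ are evaluated at $Y_i$. By Jensen's inequality,

$$\mathbb EU_1^2\le3\,\mathbb E[g(S);\,SK_i>1,\,K_i>3]\lesssim H_i.$$

For $U_2$, let $\sigma_y=\max\{1,S(y)k_y\}$. The derivative $\Psi'$ is increasing, and $\Psi'(z)\le2\log(1+z)\le2\log\sigma+2z/\sigma$ for every $\sigma\ge1$. Adding up the mass of $\xi$ in increasing order of $\sigma$ gives

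$$\begin{aligned}\Psi(U_2)&\le\int\Psi'\big(\xi\{z:\sigma_z\le\sigma_y\}\big)\,\xi(dy)\\&\le2\int\log\sigma_y\,\xi(dy)+2\iint\frac{\xi(dz)\,\xi(dy)}{\max\{\sigma_y,\sigma_z\}}.\end{aligned}$$

The single integral has mean $\mathbb E[h\log^+(SK_i);\,h>1,\,K_i>3]\le3H_i$. By symmetry, the double integral is at most

$$2\iint_{S(z)\le S(y)}k_z\,\zeta_y(k_y)\,\delta(dz)\,\delta(dy),\qquad\zeta_y(k)=\min\{k,1/S(y)\}\,\mathbf 1\{k>3\}.$$

The function $\zeta_y$ is nondecreasing, so (8) gives

$$\mathbb E[k_z\zeta_y(k_y)]=\mathbb E[\zeta_y(k_y)\mid X_i=x(z)]\le\mathbb E[\zeta_y(k_y)\mid X_i=x(y)]=\mathbb E[k_y\zeta_y(k_y)].$$

By (14), the double integral thus has mean at most $12\,\mathbb E[\kappa(S)\min\{K_i,1/S\};K_i>3]$. Also,

$$\kappa(s)\min\{T,1/s\}\le\sup_{s'}g(s')\min\{s'T,1\}\lesssim\Gamma(T).$$

Altogether,

$$I_i\lesssim v_i\Phi(M)/M+H_i.\tag{16}$$

**Step 3: summation.** By (3), the first terms in (16) sum to at most $3\Phi(M)$. Let $g_1=\min\{g,g(M^{-2})\}$, extended by zero beyond $2$. Then $\|g_1\|_2\le\Phi(M)/M$. Treating $s\le M^{-2}$ and $s>M^{-2}$ separately gives

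$$\Gamma(T)\le T\kappa(M^{-2})+G(T),\qquad G(T)=\int_0^2\frac{Tg_1(s)}{1+sT}\,ds.$$

By (1) and (2), $\sum_i\mathbb E[K_i;K_i>3]\le\frac94M^2$. So the term $T\kappa(M^{-2})$ contributes $\lesssim\Phi(M)$.

Next, $G(3)\lesssim\|g_1\|_2$ and $G'(T)=\int_0^\infty T^{-1}g_1(t/T)(1+t)^{-2}\,dt$. Minkowski's inequality gives

$$\|G'\|_2\le\|g_1\|_2\int_0^\infty\frac{dt}{\sqrt t\,(1+t)^2}=\frac\pi2\|g_1\|_2.$$

By (4) and Cauchy–Schwarz,

$$\sum_i\mathbb E[G(K_i);K_i>3]=G(3)W(3)+\int_3^\infty G'(T)W(T)\,dT\lesssim M\|g_1\|_2\le\Phi(M).\qquad∎$$

## Appendix D: Proof of Theorem 4

**Step 1.** For $a>0$, put $B=\sum_{1\le d\le M/2}d\,\rho(ad)$. We show that

$$\mathcal C(M)\ge\frac{aM}{384}\min\{1,B\}.\tag{17}$$

Assume $B>0$. Let $\sigma_d=\rho(ad)/(6\max\{1,B\})$, and omit lengths with $\sigma_d=0$. Then $\lambda=\sum_dd\sigma_d=\min\{1,B\}/6$.

Since $\sigma_d\le\rho(ad)/2$, there is a possibly randomized event $E_d\subseteq\{\omega\ge ad\}$ with $(P+Q)(E_d)=\sigma_d$ on which $h$ has one sign. Put

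$$\epsilon_d=P(E_d),\qquad\epsilon_d'=Q(E_d),\qquad r_d=\lfloor\sigma_d/\epsilon_d\rfloor.$$

Then $\sigma_d/2\le r_d\epsilon_d\le\sigma_d$. The ratio $\epsilon_d'/\epsilon_d$ is an average of $L$ over $E_d$, and $\omega$ is monotone in $L$ on each side of $1$. Hence

$$(\epsilon_d'-\epsilon_d)^2\ge ad\,\epsilon_d\sigma_d.$$

Use these parameters in Section III-B. A gap lies in at most $d$ intervals of length $d$, so it is covered with probability at most $\lambda$. Let $F_{xy}$ be the event that $[x,y]$ is a maximal run of covered gaps. This event is determined by $N$.

Consider a sensor assigned to $x<y$, with $d=y-x$. If it is active, $F_{xy}$ occurs unless an adjacent gap is covered, so $F_{xy}$ has probability at least $1-2\lambda$. If it is inactive, the probability is at most $\lambda$. An anomaly at this sensor therefore changes $\mathbb P(F_{xy})$ by at least $|\epsilon_d'-\epsilon_d|/2$ and by at most $\sigma_d$.

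The divergence between Bernoulli laws with means $s$ and $t$ is at least $(s-t)^2/(2\max\{s,t\})$. By data processing,

$$\sum_iI_i\ge\frac a{16}\sum_{x<y}\frac{d\sigma_d^2}{\mathbb P(F_{xy})+\sigma_d},$$

where the sum runs over the pairs in use. Put $\Lambda=\sum_{x<y}d\sigma_d\ge M\lambda/2$. Distinct runs are disjoint, so $\sum_{x<y}d\,\mathbb P(F_{xy})$ is at most the expected number of covered gaps, which is at most $\Lambda$. Cauchy–Schwarz now gives $\sum_iI_i\ge a\Lambda/32$, proving (17).

**Step 2.** We use the bound $\sum_{d\le\min\{M/2,z\}}d\ge z^2/18$, valid for $1\le z\le M$.

For $s\le M^{-2}$ with $g(s)>0$, take $a=g(s)/M$. Then $\rho(ad)\ge s$ for all $d\le M/2$, so $B\ge sM^2/18$. By (17), $\mathcal C(M)\gtrsim M^2sg(s)$. This gives the second term of (7).

For the first term, let $A^2=\int_{M^{-2}}^2g^2$ and assume $A>0$. If $g(M^{-2})\ge AM/2$, the preceding bound already gives $\mathcal C(M)\gtrsim AM$. Otherwise take $a=A/2$, so that $g(s)/a\le M$ for $s\ge M^{-2}$. Then

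$$B=\int_0^2\sum_{d\le\min\{M/2,\,g(s)/a\}}d\;ds\ge\frac1{18}\int_{M^{-2}}^2\frac{g(s)^2}{a^2}\mathbf 1\{g(s)\ge a\}\,ds\ge\frac{4-2}{18}.$$

Again (17) gives $\mathcal C(M)\gtrsim AM$. ∎

## Appendix E: Proof of Theorem 6

We have $|\phi(u)-u^2/2|\le|u|^3/2$ for $u\ge-1$, and $\phi(u)\le u^2/2$ for $u\ge0$. Consider $r$ sensors that share a fixed quantizer with output laws $(p,q)$, and suppose that their histogram is observed separately. Then $u_i$ is the average of $q/p-1$ over their messages, so

$$I_i=\frac{\chi^2(q\|p)}{2r}+O(r^{-3/2}).\tag{18}$$

Taking $r\sim n/(M-1)$ and nearly optimal binary quantizers proves achievability. For the converse, take any sequence of networks with $n\to\infty$. We may pass to subsequences.

**Step 1: reduction to finitely many types.** Fix $0<\epsilon<1$. Choose a finite partition of the reading space such that the conditional mean $h_1$ of $h$ satisfies $P(h-h_1)^2\le\epsilon^2$. Let $A_i$ be the cell containing $Y_i$.

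Every kernel from cells to letters is a mixture of deterministic maps. So the pairs $(A_i,X_i)$ can be realized with $X_i=\Theta_i(A_i)$, where the random maps $\Theta_i$ are independent of each other and of the cells. We call $\Theta_i$ the type of sensor $i$. There are finitely many types, and along a subsequence $n^{-1}\sum_i\mathbb P(\Theta_i=k)\to\alpha_k$ for each of them. Call $k$ *common* if $\alpha_k>0$.

Write $u_i=w_i+z_i$, where

$$w_i=\mathbb E\big[h_1(A_i)\mathbf 1\{\Theta_i\text{ is common}\}\,\big|\,N\big].$$

The set $\mathcal G$ of sensors with $\mathbb P(\Theta_i\text{ is not common})\,Ph_1^2\le\epsilon^2$ has $n-o(n)$ members. By (5) and (2), $\sum_{i\in\mathcal G}\mathbb Ez_i^2\le4\epsilon^2M^2$. For $u=w+z\ge-1$,

$$\phi(u)\le\tfrac12u^2+\tfrac12\min\{u^2,|u|^3\}\le\tfrac{1+\epsilon}2w^2+4|w|^3+\tfrac3\epsilon z^2.$$

Therefore

$$\sum_{i\in\mathcal G}I_i\le\frac{1+\epsilon}2\sum_i\mathbb Ew_i^2+4\sum_i\mathbb E|w_i|^3+12\epsilon M^2.\tag{19}$$

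Now reveal all the types, and the messages of all sensors whose type is not common. By Jensen's inequality, this can only increase the moments of $w_i$. What remains is a network with $n_k$ sensors of each common type $k$, where $n_k/n\to\alpha_k$ in probability.

By symmetry, the new $w_i$ is a conditional expectation of the average of $h_1$ over the type of $i$. Type $k$ thus contributes at most $Ph_1^2$ to the sum of second moments, and $O(n_k^{-1/2})$ to the sum of third moments. The latter sum tends to zero. By bounded convergence, it suffices to bound the former for deterministic counts with $n_k/n\to\alpha_k>0$.

**Step 2: finitely many types.** Let $p_k$ and $p_k+\Delta_k$ be the laws of a type-$k$ message under $P$ and $Q$. Put

$$\Sigma_k=\operatorname{diag}(p_k)-p_kp_k^\top,\qquad\Sigma=\sum_k\alpha_k\Sigma_k,$$

and let $\Sigma^+$ be the pseudoinverse. The vector $\Delta_k$ sums to zero and vanishes wherever $p_k$ does, so it lies in the range of $\Sigma$. We show that

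$$\limsup_n\sum_i\mathbb Ew_i^2\le\sum_k\alpha_k\Delta_k^\top\Sigma^+\Delta_k.\tag{20}$$

Let $F$ be a centered function of the histogram with variance at most one. For $i$ of type $k$ and $p_{kx}>0$, put $f_k(x)=\mathbb E[F\mid X_i=x]$. The orthogonal Hoeffding decomposition [21] gives $\sum_kn_k\operatorname{Var}_{p_k}f_k\le1$. By symmetry within types, each component of fixed order at least two has at least a constant times $n^2$ orthogonal copies of equal norm. It is therefore $O(1/n)$ on the support, uniformly in $F$.

Join type $k$ to letter $x$ when $p_{kx}>0$. For a simple cycle $x_1,k_1,\dots,x_r,k_r$ of this bipartite graph, choose one sensor of each type $k_j$. Conditioning them to send $(x_1,\dots,x_r)$ or $(x_2,\dots,x_r,x_1)$ gives the same law of the histogram. Hence, with $x_{r+1}=x_1$,

$$\sum_j\big(f_{k_j}(x_j)-f_{k_j}(x_{j+1})\big)=O(1/n).$$

Choose $f$ and constants $c_k$ so that $f_k(x)=f(x)+c_k$ on a spanning forest. This equality then holds up to $O(1/n)$ on every edge. Thus $f^\top\Sigma f\le(1+o(1))/n$, and

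$$\mathbb E[Fw_i]=\Delta_k^\top f+O(1/n)\le\big(\Delta_k^\top\Sigma^+\Delta_k/n\big)^{1/2}+o(n^{-1/2}).$$

Taking the supremum over $F$ proves (20).

**Step 3: one bit suffices.** We claim that

$$\Delta_k^\top\Sigma^+\Delta_k\le\eta_2\operatorname{tr}(\Sigma^+\Sigma_k).\tag{21}$$

The matrix $\Sigma$ is the Laplacian with conductances $c_{xy}=\sum_l\alpha_lp_{lx}p_{ly}$. We use the classical device of shorting equipotential sets. Let $V=\Sigma^+\Delta_k$ and $B_t=\{x:V_x>t\}$. The current leaving $B_t$ is

$$j(t)=\Delta_k(B_t)=\sum_{x\in B_t,\ y\notin B_t}c_{xy}(V_x-V_y)\ge0,$$

and $\Delta_k^\top V=\int j(t)\,dt$. All integrals below are restricted to $j(t)>0$.

Fix $x,y$ in the support of $p_k$, and let $\mathcal T$ be the set of levels between $V_x$ and $V_y$. Put $\psi=\int_{\mathcal T}\mathbf 1_{B_t}\,dt/j(t)$ and $r=\int_{\mathcal T}dt/j(t)=|\psi_x-\psi_y|$. Cauchy–Schwarz on each edge gives

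$$\psi^\top\Sigma\psi\le\sum_{a<b}c_{ab}|V_a-V_b|\int_{\mathcal T}\frac{\mathbf 1\{B_t\text{ separates }a,b\}}{j(t)^2}\,dt=r.$$

The effective resistance $R_{xy}=(e_x-e_y)^\top\Sigma^+(e_x-e_y)$ satisfies $r^2\le R_{xy}\,\psi^\top\Sigma\psi$, so $R_{xy}\ge r$.

Reporting whether a message lies in $B_t$ is a binary quantizer. Hence $j(t)^2\le\eta_2\,p_k(B_t)(1-p_k(B_t))$, and

$$\operatorname{tr}(\Sigma^+\Sigma_k)=\sum_{x<y}p_{kx}p_{ky}R_{xy}\ge\int\frac{p_k(B_t)(1-p_k(B_t))}{j(t)}\,dt\ge\frac1{\eta_2}\int j(t)\,dt.$$

This proves (21). The right side of (20) is thus at most $\eta_2\operatorname{rank}\Sigma\le(M-1)\eta_2$. Insert this in (19), use $|\mathcal G|\,I^*\le\sum_{i\in\mathcal G}I_i$, and let $\epsilon\to0$. ∎

## Appendix F: Proof of Theorem 7

With identical quantizers, all the $u_i$ coincide, and (18) with $r=n$ gives achievability. Labels cannot decrease the information.

For the converse, take uniform $\beta$ and reveal the labels. The likelihood ratio is then $1+\bar u=n^{-1}\sum_iZ_i$, where $Z_i=q_{iX_i}/p_{iX_i}$. These variables are independent and nonnegative, with mean one and variance at most $\eta_M$. The inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and Chernoff's bound give

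$$\mathbb P(\bar u<-t)\le\exp\Big(-\frac{nt^2}{2(1+\eta_M)}\Big).$$

Therefore, uniformly over networks,

$$I_{\beta^*}\le\mathbb E\phi(\bar u)\le\tfrac12\mathbb E\bar u^2+\tfrac12\mathbb E(\bar u^-)^3\le\frac{\eta_M}{2n}+O(n^{-3/2}).\qquad∎$$
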